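# Infeasible Optimal Control with Weakly Nonlinear Dynamics or Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When control bounds are too tight for two prescribed states to be joined, one seeks an admissible control that is closest in $L^2$ to the controls which do join them. For linear dynamics, Burachik, Kaya and Moursi obtained the bang–bang property of a component of this best approximation control from controllability with respect to that component. We determine how much of the property survives for nonlinear control-affine dynamics. Suppose the dynamics are $\varepsilon$-close in $C^2$ to such a time-invariant linear system with $n$ states, the bounds are Lipschitz, and the end states are bounded. For small $\varepsilon$, the component is bang–bang if $n\le3$. If $n\ge4$, it is bang–bang outside a set of times of measure $O(\varepsilon^{1/(n-3)})$, and this exponent is sharp. Suppose further that there is one input, the linear system has real spectrum, and the initial state and bounds are fixed. Then the control is bang–bang with finitely many switchings for all terminal states outside a set of volume $O(\varepsilon^2)$, one set serving all perturbations. Both results have time-varying versions. Finally, take any smooth single-input system with $n\ge4$ that satisfies a bracket rank condition on the closure of a bounded region. We compute the limit, as the control bound $a$ tends to zero, of $a^{-1/(n-3)}$ times the greatest length of a singular arc in that region. The limit is the same for best approximation and critically feasible controls.

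## 1 Introduction

An optimal control problem becomes infeasible when its actuators are too weak for the task assigned to them. A usable control can still be selected by splitting the constraints into two sets and minimizing the distance between them. One set, $\mathcal A$, encodes the dynamics and the end states. The other, $\mathcal B$, is the box of admissible controls. For convex sets, the resulting gap vector also governs the behaviour of the Douglas–Rachford algorithm [1].

Burachik, Kaya and Moursi [4] studied this construction for linear dynamics. Their main result [4, Theorem 3] concerns systems controllable with respect to the $i$th input. It says that the $i$th component of the best approximation control is bang–bang, with the $i$th component $v_i$ of the gap as switching function. The subsequent paper [3] restates this theorem and solves the infeasible double integrator. Nonconvex problems are left open in [4].

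Nonlinear dynamics make $\mathcal A$ nonconvex, and two lines of earlier work bear on this case. Krener [10] and Sussmann [12] proved bang–bang theorems, for reachable sets and time-optimal controls, under conditions on Lie brackets. When $n\ge4$, an arbitrarily small perturbation of a linear system can violate these conditions. Stability theory covers switching functions with simple zeros [6]. For linear problems with zeros of order up to $q$, it gives $L^1$ estimates with Hölder exponent $1/q$ [11]. An argument of that kind, based on uniform closeness of switching functions, bounds the singular time of an $\varepsilon$-perturbed system by $O(\varepsilon^{1/q})$.

We impose no relations among brackets, and prove three results.

1. Suppose the linear system satisfies the controllability rank test of order $q$ for the $i$th input at every time, the bounds are $\alpha$-Hölder, and the end states are bounded. For every sufficiently small $C^2$ perturbation of size $\varepsilon$, the switching law of [4] holds outside a set of measure $O(\varepsilon^{1/(q-1-\alpha)})$. It holds almost everywhere if $q\le1+\alpha$ (Theorem 1). Any number of inputs is allowed, and the exponent is sharp (Proposition 1). At $\varepsilon=0$ this recovers [4, Theorem 3] for constant or analytic matrices; Remark 1 discusses $C^\infty$ matrices.

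2. Suppose there is one input and the linear system satisfies a Chebyshev condition. Fix the initial state and the bounds. In a large ball, the terminal states for which some $\varepsilon$-perturbation produces a gap with infinitely many zeros have volume of order exactly $\varepsilon^2$, in every dimension $n\ge4$ (Theorem 2). For the other infeasible terminal states in the ball, the conclusion of [4] holds in full.

3. For a smooth single-input system with $n\ge4$, under a rank condition but with no smallness of the nonlinearity, singular arcs in a bounded region have length $O(a^{1/(n-3)})$ when $|u|\le a$. We find the exact asymptotic constant as $a\to0$, the supremum being taken over all horizons and end states (Theorem 3).

Section 2 fixes the setting. Section 3 derives optimality conditions and proves the first two results. Section 4 treats tight bounds and critical feasibility. Section 5 contains the examples showing sharpness, and Section 6 lists open questions.

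## 2 Preliminaries

We consider
$$\dot x=f(t,x)+\sum_{j=1}^m g_j(t,x)\,u_j,\qquad x(0)=x_0\in\mathbb R^n,\quad t\in[0,1], \tag{1}$$
where $f$ and $g_j$ are $C^2$ in $(t,x)$. Let $E(u):=x(1)$. Given a terminal state $x_f$ and continuous bounds $\underline a_j<\overline a_j$, define the following subsets of $L^2([0,1];\mathbb R^m)$:
$$\mathcal A:=\{u: E(u)=x_f\},\qquad \mathcal B:=\{u:\underline a_j\le u_j\le\overline a_j\ \text{a.e.},\ j=1,\dots,m\}.$$
A best approximation under a more general boundary condition is also one for its own end states. So it suffices to treat fixed end states.

An *adjoint variable* along a trajectory is a solution of $\dot\lambda=-(f_x+\sum_j u_jg_{j,x})^T\lambda$. We use the following standard facts; see, e.g., [13]. The map $E$ is $C^1$ on its open domain. It is weakly sequentially continuous on sets of controls whose trajectories stay in a compact set. Its derivative is given by
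$$\langle\lambda(1),E'(u)w\rangle=\int_0^1\sum_j\langle\lambda,g_j\rangle\,w_j\,dt. \tag{2}$$
For vector fields depending on $(t,x)$, put $[Y,Z]:=Z_xY-Y_xZ$ and $[F,Y]:=\partial_tY+[f,Y]$. Along a trajectory,
$$\frac{d}{dt}\langle\lambda,Y\rangle=\Big\langle\lambda,\,[F,Y]+\sum_ju_j[g_j,Y]\Big\rangle. \tag{3}$$

**Weakly Nonlinear Systems.** Fix a linear system $\dot x=A(t)x+B(t)u$ with $C^\infty$ coefficients that is controllable on $[0,1]$. Let $b_j$ be the columns of $B$ and $\Phi(t,s)$ the transition matrix. We call (1) an *$\varepsilon$-perturbation* if $f-Ax$, the fields $g_j-b_j$, and their derivatives in $(t,x)$ of order at most two are bounded by $\varepsilon$ on $[0,1]\times\mathbb R^n$. In this case $E$ is defined on all of $L^2$, and $E'$ is Lipschitz on bounded sets by Gronwall's inequality.

In Section 3 we assume
$$|x_0|,\ |x_f|,\ |\underline a_j(t)|,\ |\overline a_j(t)|\le M. \tag{4}$$
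The positive constants $c,C,\varepsilon_0$ there depend on $A,B,M$ and the exponents in the statements. They do not depend on the perturbation or the end states.

We write $|S|$ for Lebesgue outer measure and $y[t_0,\dots,t_k]$ for divided differences, with repeated nodes allowed. Recall that the derivative of an absolutely continuous function vanishes a.e. on the zero set of the function.

## 3 Best Approximation Solution to the Weakly Nonlinear Problem

Let $\Gamma(u):=\frac12\operatorname{dist}_{L^2}(u,\mathcal B)^2$. This functional is convex and $C^1$, with gradient $u-P_{\mathcal B}u$. The best approximation problem is
$$\text{(Pf)}\qquad \min_{u\in\mathcal A}\ \Gamma(u).$$
A solution $u_{\mathcal A}$ determines the *best approximation control* $u_{\mathcal B}:=P_{\mathcal B}u_{\mathcal A}$ and the *gap* $v:=u_{\mathcal A}-u_{\mathcal B}$. The projection acts pointwise. Hence, a.e. outside the set $Z_i:=\{t:v_i(t)=0\}$,
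$$u_{\mathcal B,i}(t)=\begin{cases}\overline a_i(t),&\text{if }v_i(t)>0,\\ \underline a_i(t),&\text{if }v_i(t)<0.\end{cases} \tag{5}$$
Our task is to estimate $Z_i$.

Examples will be constructed from the following observation.

**(L)** If, for some $p\in\mathbb R^n$, a control $u$ minimizes $\Gamma+\langle p,E\rangle$ over $\{\Gamma\le\Gamma(u)\}$, then it solves (Pf) for $x_f=E(u)$. If also $\Gamma(u)>0$, then $\mathcal A\cap\mathcal B=\emptyset$.

### 3.1 Existence and bounds for Problem (Pf)

**Lemma 1.** *For $\varepsilon\le\varepsilon_0$, Problem (Pf) has a solution. Every control $u$ for which $\Gamma(u)$ is at most the optimal value satisfies $\|u\|_{L^2}+\|x\|_\infty\le C$ and $\|E'(u)^*p\|\ge c|p|$ for all $p\in\mathbb R^n$.*

Proof. Let $E_0$ be the affine endpoint map of the linear system. Let $Q$ be a right inverse of $E_0'$, and put $u^0:=Q(x_f-E_0(0))$. On each fixed ball of $L^2$, Gronwall's inequality bounds the trajectories and gives $|E-E_0|+\|E'-E_0'\|=O(\varepsilon)$.

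Hence $E(u^0+Qy)=x_f+y+O(\varepsilon)$ for $|y|\le1$. By Brouwer's theorem, one of these controls belongs to $\mathcal A$. So the infimum in (Pf) is at most $C$, and only a fixed ball of controls matters. On that ball $\Gamma$ is weakly lower semicontinuous and $E$ is weakly continuous, which gives existence. The last estimate holds for $E_0'$, and therefore for $E'(u)$ when $\varepsilon$ is small. $\Box$

### 3.2 Optimality conditions for Problem (Pf)

In this subsection $\varepsilon\le\varepsilon_0$, $\mathcal A\cap\mathcal B=\emptyset$, and $u_{\mathcal A}$ solves (Pf).

**Lemma 2 (First-Order Conditions).** *There is an adjoint variable with $0<|\lambda(1)|\le C$ and $v_j=-\langle\lambda,g_j\rangle$ for all $j$. Moreover, $\|u_{\mathcal A}\|_\infty\le C$. Put*
$$v^0(t):=-B(t)^T\Phi(1,t)^T\lambda(1),\qquad \mu_{ji}:=\langle\lambda,[g_j,g_i]\rangle .$$
*Then*
$$\dot v_i=\dot v_i^0+r_i-\sum_{j\ne i}u_{\mathcal A,j}\,\mu_{ji}\quad\text{a.e.}, \tag{6}$$
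*where $v_i-v_i^0$, $r_i$ and $\mu_{ji}$ have $W^{1,\infty}$ norm at most $C\varepsilon|\lambda(1)|$.*

Proof. By Lemma 1, $E'(u_{\mathcal A})$ is onto. The multiplier rule gives $v=-E'(u_{\mathcal A})^*\lambda(1)$ with $|\lambda(1)|\le C\|v\|$. Since $v\ne0$, we have $\lambda(1)\ne0$. Formula (2) identifies $v_j$.

Gronwall's inequality gives $\|\lambda\|_\infty\le C|\lambda(1)|$. Thus $v$ and $u_{\mathcal A}$ are bounded, and $x$ and $\lambda/|\lambda(1)|$ are uniformly Lipschitz. The adjoint equation then shows that $\lambda-\Phi(1,\cdot)^T\lambda(1)$ is $O(\varepsilon|\lambda(1)|)$ in $W^{1,\infty}$.

The fields $g_i-b_i$, $[F,g_i]-(\dot b_i-Ab_i)$ and $[g_j,g_i]$ are $O(\varepsilon)$ in $C^1$ on bounded sets. The remaining assertions follow from (3) with $Y=g_i$. $\Box$

The next lemma is a form of Goh's condition [8]; see [7] for pointwise versions with control constraints. We prove it because our cost is not twice differentiable, the set involved is only measurable, and the $i$th control may lie on a bound.

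**Lemma 3 (Second-Order Condition).** *For $j\ne i$, one has $\mu_{ji}(t)=0$ at a.e. $t\in Z_i$ with $\underline a_j(t)<u_{\mathcal B,j}(t)<\overline a_j(t)$.*

Proof. Fix $\delta\in(0,1]$ and $\sigma\in\{-1,1\}$. Let $N$ consist of those $t\in Z_i$ at which $u_{\mathcal B,j}\pm\delta$ and $u_{\mathcal B,i}+\sigma\delta$ respect their bounds. Countably many such sets cover the set in the statement, and $v_i=v_j=0$ a.e. on $N$. Let $t_0\in(0,1)$ be a density point of $N$.

Take $0<\rho\le\delta$ and $J:=[t_0,t_0+\eta]$. Define a variation $w$ supported on $N\cap J$ as follows. There $w_i=\sigma\rho$, while $w_j=\pm\delta$ on the first half of $J$ and $w_j=\mp\delta$ on the second half. The other components vanish. Then $u_{\mathcal B}+w\in\mathcal B$.

Below, $\eta$ is small in terms of $\rho$, and the constants in $O(\cdot)$ are independent of both. Put $W(t):=\int_0^tw$. By density, $W_j(t_0+\eta)=o(\eta)$, so $W(t_0+\eta)=O(\rho\eta)$.

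For $\theta\in[0,1]$, let $x_\theta$ and $\lambda_\theta$ correspond to $u_{\mathcal A}+\theta w$, with $\lambda_\theta(1)=\lambda(1)$. The differences $x_\theta-x$ and $\lambda_\theta-\lambda$ are $O(\eta)$ everywhere. Their increments across $J$ are linear in $W(t_0+\eta)$ up to $O(\eta^2)$. Hence they are $O(\rho\eta)$ outside $J$. By (2),
$$\Delta:=E(u_{\mathcal A}+w)-x_f=O(\rho\eta),\qquad \|E'(u_{\mathcal A}+w)-E'(u_{\mathcal A})\|=O(\rho\eta+\eta^{3/2})=O(\rho\eta).$$

Since $E'(u_{\mathcal A})$ is onto, the implicit function theorem gives $\tilde w$ with $\|\tilde w\|=O(\rho\eta)$ and $u_{\mathcal A}+w+\tilde w\in\mathcal A$. The estimates above imply $E'(u_{\mathcal A})\tilde w=-\Delta+O(\rho^2\eta^2)$. Optimality gives $\|v\|\le\|v+\tilde w\|$. As $v=-E'(u_{\mathcal A})^*\lambda(1)$, it follows that
$$\langle\lambda(1),\Delta\rangle\ge-C\rho^2\eta^2. \tag{7}$$

We now compute the left side. Let $H_k^\theta:=\langle\lambda_\theta,g_k(t,x_\theta)\rangle$. Integrating (3) from $t_0$ gives, on $J$,
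$$H_k^\theta(t)-H_k^0(t)=\beta_k^\theta+\theta\sum_l\mu_{lk}(t_0)W_l(t)+O(\eta^2),$$
with constants $\beta^\theta_k=O(\rho\eta)$. Also $H^0_kw_k=-v_kw_k=0$. By (2) and an integration by parts,
$$\begin{aligned}\langle\lambda(1),\Delta\rangle&=\int_0^1\!\!\int_J\sum_kH_k^\theta w_k\,dt\,d\theta\\&=\tfrac12\mu_{ji}(t_0)\int_J(W_jw_i-W_iw_j)\,dt+O(\rho^2\eta^2)\\&=\pm\tfrac14\sigma\rho\delta\eta^2\mu_{ji}(t_0)+O(\rho^2\eta^2).\end{aligned}$$
Using both signs in (7) yields $\delta|\mu_{ji}(t_0)|\le C\rho$. Now let $\rho\to0$. $\Box$

### 3.3 Controllability

Fix an index $i$, and set $K_0:=b_i$ and $K_{k+1}:=\dot K_k-AK_k$. Our form of component-wise controllability is
$$\text{(R)}\qquad \operatorname{rank}\,[K_0(t)\,|\,\cdots\,|\,K_q(t)]=n\quad\text{for all }t\in[0,1].$$
The $k$th derivative of $\Phi(1,t)b_i(t)$ is $\Phi(1,t)K_k(t)$. For constant matrices, (R) with $q=n-1$ is the Kalman condition. For analytic matrices, the identity theorem and compactness show that controllability with respect to $u_i$ is equivalent to (R) for some $q$.

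**Remark 1.** In [4], controllability on every subinterval is assumed. For $C^\infty$ matrices this excludes singular intervals, but not singular sets of positive measure. Let $b\ge0$ be smooth and vanish exactly on a nowhere dense closed set of positive measure. The system $\dot x=bu$ is controllable on every subinterval. For $|u|\le1$, $x_0=0$ and $x_f=1+\int_0^1b$, the gap is $b/\|b\|_{L^2}^2$, and $u_{\mathcal B}$ is arbitrary on $\{b=0\}$. An almost-everywhere statement therefore needs a stronger hypothesis, such as (R). $\Box$

**The Chebyshev Condition.** For $m=1$, let $\gamma(t):=\Phi(1,t)b_1(t)$. Theorem 2 uses the following condition.

**(T)** For each $p\ne0$, the function $\langle p,\gamma\rangle$ has at most $n-1$ zeros in $[0,1]$, counted with multiplicity.

Condition (T) implies (R) with $q=n-1$. It holds for controllable time-invariant systems with real spectrum, by the classical count of zeros of real exponential polynomials [9].

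By Hermite interpolation, (T) makes the vectors $\gamma[t_1],\gamma[t_1,t_2],\dots,\gamma[t_1,\dots,t_n]$ independent for all nodes. Compactness then gives
$$c\le\big|\gamma[t_1]\wedge\gamma[t_1,t_2]\wedge\dots\wedge\gamma[t_1,\dots,t_k]\big|\le C,\qquad 1\le k\le n. \tag{8}$$

### 3.4 Best approximation solution for all bounded end states

The next lemma adapts the interpolation proof of sublevel set estimates; see [5].

**Lemma 4.** *Let $k\ge1$ and $\alpha\in[0,1]$. On an interval, let $\phi\in C^k$ satisfy $|\phi^{(k)}|\ge c_0>0$, and let $|r(t)-r(s)|\le\epsilon|t-s|^\alpha$. If $\phi+r$ vanishes on a measurable set $Z$ with $|Z|>0$, then*
$$\big(|Z|/(2k+1)\big)^{k-\alpha}\le k!\,\epsilon/c_0.$$

Proof. Split $Z$ into $2k+1$ consecutive pieces of measure $\delta:=|Z|/(2k+1)$. Choose $t_0<\dots<t_k$ from alternate pieces, so that neighbouring points are at least $\delta$ apart. Then $|r[t_l,t_{l+1}]|\le\epsilon\delta^{\alpha-1}$. The recursion for divided differences gives $|r[t_0,\dots,t_k]|\le\epsilon\delta^{\alpha-k}$. The left side equals $|\phi[t_0,\dots,t_k]|$, which is at least $c_0/k!$. $\Box$

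**Theorem 1 (Gap Vector and Best Approximation Control).** *Assume (R) and (4). Suppose the bounds are $\alpha$-Hölder with constant at most $M$, where $\alpha\in[0,1]$. There are $\varepsilon_0,C>0$ such that the following holds for every $\varepsilon$-perturbation with $0\le\varepsilon\le\varepsilon_0$ and $\mathcal A\cap\mathcal B=\emptyset$.*

*Problem (Pf) has a solution. For every solution, $v_j=-\langle\lambda,g_j\rangle$ with a nonzero adjoint variable $\lambda$, and $u_{\mathcal B,i}$ obeys the bang–bang law (5) outside $Z_i$, where*
$$|Z_i|=0\quad\text{if }q\le1+\alpha,\qquad\qquad |Z_i|\le C\varepsilon^{1/(q-1-\alpha)}\quad\text{if }q>1+\alpha.$$
*If $m=1$, the conclusion holds with $\alpha=1$ for all continuous bounds satisfying (4).*

Proof. By Lemmas 1 and 2, only the estimate remains. Let $\phi:=v_i^0/|\lambda(1)|$. By (R), $\max_{k\le q}|\phi^{(k)}(t)|\ge2c$ for all $t$, and these derivatives are uniformly Lipschitz. So $[0,1]$ splits into a bounded number of intervals $I$, on each of which $|\phi^{(k)}|\ge c$ for one $k\le q$.

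Almost everywhere on $Z_i$ we have $v_i=\dot v_i=0$. Lemma 2 then gives $|\phi|+|\dot\phi|\le C\varepsilon$ there. Thus $Z_i\cap I$ is null if $k\le1$ and $\varepsilon$ is small.

Suppose $k\ge2$. For a.e. $t\in Z_i$ and each $j\ne i$, Lemma 3 leaves two possibilities. Either $\mu_{ji}(t)=0$, or $u_{\mathcal A,j}(t)=a_j(t)+v_j(t)$ with $a_j\in\{\underline a_j,\overline a_j\}$. By (6), almost all of $Z_i$ is therefore covered by the zero sets of the $2^{m-1}$ functions
$$\dot\phi+\frac1{|\lambda(1)|}\Big(r_i-\sum_{j\ne i}(a_j+v_j)\,\mu_{ji}\Big),\qquad a_j\in\{\underline a_j,\overline a_j\}.$$
By Lemma 2, the second term is $\alpha$-Hölder with constant $C\varepsilon$. If $m=1$, it does not involve the bounds and is Lipschitz with constant $C\varepsilon$.

Apply Lemma 4 to $\dot\phi$, with $k-1$ in place of $k$. If $k=2$ and $\alpha=1$, a zero set of positive measure would force $1\le C\varepsilon$, so each zero set is null in $I$. Otherwise each has measure at most $C\varepsilon^{1/(k-1-\alpha)}\le C\varepsilon^{1/(q-1-\alpha)}$ in $I$. Summing over the functions and the intervals finishes the proof. $\Box$

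**Remark 2 (Time-Invariant Systems).** Under the Kalman condition for $(A,b_i)$ and with Lipschitz bounds, $u_{\mathcal B,i}$ remains bang–bang for $n\le3$ and small $\varepsilon$. For one input, this case rests on the same mechanism as Sussmann's theorem [12]. For $n\ge4$, the exceptional times have measure $O(\varepsilon^{1/(n-3)})$. $\Box$

Every smooth system is weakly nonlinear near one of its trajectories, which gives a local result with no assumption on the size of the nonlinearity.

**Corollary 1 (Small Control Authority).** *Let $f,g_j$ be $C^\infty$, and let $\bar x$ be a trajectory on $[0,1]$ with $u=0$ whose linearization satisfies (R). Fix $M\ge1$. Suppose that the problem with $|u_j|\le a$, $|x_0-\bar x(0)|\le Ma$ and $|x_f-\bar x(1)|\le Ma$ is infeasible. For small $a$, Problem (Pf) has solutions. Each satisfies $|Z_i|=0$ if $q\le2$, and $|Z_i|\le Ca^{1/(q-2)}$ if $q\ge3$. The constants depend on the system, $\bar x$ and $M$.*

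Proof. Substitute $x=\bar x+a\xi$ and $u=aw$. On bounded sets, the new system differs from the linearization by $O(a)$ in $C^2$. Cut off this difference outside a ball larger than the state bound in Lemma 1. By that lemma, the cutoff affects no control whose cost is at most the optimal value of the cut-off problem. The two problems thus have the same solutions, and Theorem 1 applies with $\varepsilon=Ca$. $\Box$

### 3.5 Best approximation solution for most terminal states

Let $m=1$, and fix $x_0$ and continuous bounds satisfying (4). Let $\mathcal E_\varepsilon$ be the set of $x_f$ with $|x_f|\le M$ that have the following property: for *some* $\varepsilon$-perturbation the problem is infeasible, and *some* solution of (Pf) has a gap with infinitely many zeros.

If $|x_f|\le M$ and $x_f\notin\mathcal E_\varepsilon$, then every best approximation control of every infeasible $\varepsilon$-perturbed problem is bang–bang with finitely many switchings.

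**Theorem 2 (Exceptional Terminal States).** *Assume $m=1$ and (T), and let $\varepsilon>0$ be small.*

*(a) If $n\le3$, then $\mathcal E_\varepsilon=\emptyset$. If $n\ge4$, then $|\mathcal E_\varepsilon|\le C\varepsilon^2$.*

*(b) If $n\ge4$ and $M$ is sufficiently large, then $\mathcal E_\varepsilon$ contains an open set of volume at least $c\varepsilon^2$.*

The terminal state is not a Lipschitz function of the multiplier, so it is not enough to measure the degenerate multipliers. We instead average the volumes of certain zonoids, in the manner of a Kac–Rice count.

Proof. (a) *Step 1: a nearly triple zero.* Let $x_f\in\mathcal E_\varepsilon$, and take a corresponding solution. By Lemma 2, $0<|\lambda(1)|\le C_0$ for a uniform constant $C_0$. Set
$$p:=-\lambda(1)-\frac{\lambda(1)}{|\lambda(1)|},\qquad h:=\frac{|p|}{|\lambda(1)|}\,v .$$
Then $1\le|p|\le1+C_0$ and $-\lambda(1)=p-p/|p|$. Lemma 2 and variation of constants give
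$$\|h-\langle p,\gamma\rangle\|_{W^{2,\infty}}\le C\varepsilon,\qquad x_f=\Lambda(p)+\int_0^1\gamma\,u_{\mathcal B}\,dt+O(\varepsilon). \tag{9}$$
Here $\Lambda(p):=\Phi(1,0)x_0+\int_0^1\gamma\,\langle p-p/|p|,\gamma\rangle\,dt$, which is Lipschitz on $\{|p|\ge\frac12\}$.

Let $t^*$ be an accumulation point of the zeros of $h$. Then $h(t^*)=\dot h(t^*)=0$, and $h[t^*,t^*,t]=0$ along a sequence $t\to t^*$. By (9),
$$\langle p,\gamma^{(k)}(t^*)\rangle=O(\varepsilon),\qquad k=0,1,2. \tag{10}$$
For $n\le3$ this contradicts (8). From now on $n\ge4$.

*Step 2: a weighted covering.* With a large constant $C_1$, let $\Omega$ be the set of $(\pi,s)\in\mathbb R^n\times[0,1]$ such that
$$\tfrac12\le|\pi|\le2+C_0,\qquad |\langle\pi,\gamma^{(k)}(s)\rangle|\le C_1\varepsilon\quad(k=0,1,2).$$
Define
$$\omega(\pi,s):=|\langle\pi,\gamma^{(3)}(s)\rangle|+\varepsilon^{1/2},\qquad R_{\pi,s}(t):=\langle\pi,\gamma[s,s,t]\rangle,$$
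$$T_{\pi,s}:=\{t\in[0,1]:|t-s|\ge\varepsilon,\ |R_{\pi,s}(t)|\le C_1\varepsilon\}.$$
Let $u_{\pi,s}$ equal $\overline a$ where $R_{\pi,s}\ge0$ and $\underline a$ elsewhere. With another large constant $C_2$, put
$$\mathcal C_{\pi,s}:=\Lambda(\pi)+\int_0^1\gamma\,u_{\pi,s}\,dt+C_2\Big(\Big\{\int_{T_{\pi,s}}\gamma\,w\,dt:|w|\le1\Big\}+[-\varepsilon,\varepsilon]^n\Big).$$

Let $\iota:=\varepsilon/\omega(p,t^*)$, so that $\iota\le\varepsilon^{1/2}$. We claim that $|\pi-p|\le\varepsilon$, $s\in[0,1]$ and $|s-t^*|\le\iota$ imply
$$(\pi,s)\in\Omega,\qquad \omega(\pi,s)\ge c\,\omega(p,t^*),\qquad x_f\in\mathcal C_{\pi,s}. \tag{11}$$

By (10) and Taylor's formula, $\langle\pi,\ddot\gamma\rangle=O(\varepsilon)$ within distance $2\iota$ of $t^*$. Together with (10), this gives the first assertion. It also gives $R_{\pi,s}(t)=O(\varepsilon)$ for $|t-s|\le\iota$. The second assertion follows from $|\omega(\pi,s)-\omega(p,t^*)|\le C\varepsilon^{1/2}$ and $\omega\ge\varepsilon^{1/2}$.

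For the third, note that $\ddot h=O(\varepsilon)$ between $t^*$ and $s$. Thus $h(s)=O(\varepsilon\iota^2)$ and $\dot h(s)=O(\varepsilon\iota)$. By (9),
$$\frac{h(t)}{(t-s)^2}=R_{\pi,s}(t)+O(\varepsilon)\qquad\text{for }|t-s|\ge\iota.$$
None of these error constants depends on $C_1$. For large $C_1$, therefore, $h$ has the sign of $R_{\pi,s}$ wherever $|R_{\pi,s}|>C_1\varepsilon$. So $u_{\mathcal B}=u_{\pi,s}$ a.e. outside $T_{\pi,s}\cup(s-\varepsilon,s+\varepsilon)$. Now (9) completes the proof of (11).

By (11), every $x_f\in\mathcal E_\varepsilon$ satisfies
$$\int_\Omega\omega\,\mathbf 1_{\mathcal C_{\pi,s}}(x_f)\,d\pi\,ds\ \ge\ c\,\varepsilon^n\iota\,\omega(p,t^*)=c\,\varepsilon^{n+1}.$$
Markov's inequality and Fubini's theorem give
$$|\mathcal E_\varepsilon|\le C\varepsilon^{-n-1}\int_\Omega\omega\,|\mathcal C_{\pi,s}|\,d\pi\,ds. \tag{12}$$

*Step 3: the volume of $\mathcal C_{\pi,s}$.* For an integrable $\mathbb R^n$-valued function $\zeta$ on a finite measure space, the zonoid $\{\int\zeta w:|w|\le1\}$ has volume $\frac{2^n}{n!}\int|\det(\zeta(t_1),\dots,\zeta(t_n))|$; see [14, Section 5.3]. We apply this to $\gamma$ on $T_{\pi,s}$, together with $n$ unit atoms carrying the vectors $\varepsilon e_1,\dots,\varepsilon e_n$.

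Let $V(t_1,\dots,t_k):=\prod_{j<l}|t_j-t_l|$. By (8), $|\gamma(t_1)\wedge\dots\wedge\gamma(t_k)|\le CV(t_1,\dots,t_k)$. Hence
$$|\mathcal C_{\pi,s}|\le C\sum_{k=0}^n\varepsilon^{n-k}D_k,\qquad D_k:=\int_{T_{\pi,s}^k}V,\quad D_0:=1. \tag{13}$$

The terms with $k\ge n-2$ can be dropped. To see this, take distinct $t_1,\dots,t_k\in T_{\pi,s}$, and apply (8) to the nodes $s,s,t_1,\dots,t_{n-2}$. Since $(\pi,s)\in\Omega$, we get $|R_{\pi,s}[t_1,\dots,t_l]|\ge c$ for some $l\le n-2$. But all the values $R_{\pi,s}(t_j)$ are $O(\varepsilon)$. Lagrange's formula for the divided difference therefore gives an index $j$ with $\prod_{\nu\le l,\,\nu\ne j}|t_j-t_\nu|\le C\varepsilon$.

All distances are at most one, so $V(t_1,\dots,t_k)$ is at most $C\varepsilon$ times the same product with $t_j$ omitted. Integrating gives $D_k\le C\varepsilon D_{k-1}$. Thus (13) holds with the sum restricted to $k\le n-3$.

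*Step 4: integration.* By (12) and (13), it remains to prove
$$\int_\Omega\omega\,D_k\,d\pi\,ds\le C\varepsilon^{k+3},\qquad 0\le k\le n-3. \tag{14}$$
Fix $s$ and distinct $t_1,\dots,t_k$ with $\delta_j:=|t_j-s|\ge\varepsilon$. Consider those $\pi$ for which $(\pi,s)\in\Omega$ and all $t_j$ lie in $T_{\pi,s}$. They are bounded, and have inner product $O(\varepsilon)$ with each of
$$\gamma[s],\quad\gamma[s,s],\quad\gamma[s,s,s],\quad\gamma[s,s,t_1],\ \dots,\ \gamma[s,s,t_k].$$
By Newton's interpolation formula and (8), the exterior product of these $k+3$ vectors has norm at least $cV(t_1,\dots,t_k)\prod_j\delta_j$. So these $\pi$ form a set of measure at most
$$\frac{C\varepsilon^{k+3}}{V(t_1,\dots,t_k)\prod_j\delta_j}.$$
This proves (14) for $k=0$.

For $k\ge1$ we also use the weight. Both $R_{\pi,s}(s)$ and $R_{\pi,s}(t_j)$ are $O(\varepsilon)$, and $R_{\pi,s}'(s)=\frac16\langle\pi,\gamma^{(3)}(s)\rangle$. Taylor's formula and the inequality $\varepsilon^{1/2}\le\delta_j+\varepsilon/\delta_j$ give $\omega\le C(\delta_j+\varepsilon/\delta_j)$ for every $j$. Taking the geometric mean over $j$ and using Fubini's theorem, we obtain
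$$\int_\Omega\omega D_k\le C\varepsilon^{k+3}\Big(\int_\varepsilon^1\big(\delta+\varepsilon/\delta\big)^{1/k}\,\frac{d\delta}{\delta}\Big)^k\le C\varepsilon^{k+3}.$$
This proves (a).

(b) The pairs $(p,s)$ with $1<|p|<2$, $0<s<1$ and $\langle p,\gamma^{(k)}(s)\rangle=0$ for $k=0,1,2$ form a manifold of dimension $n-2$. Its projection to $p$ is an immersion where $\langle p,\gamma^{(3)}(s)\rangle\ne0$, and such points exist because $n\ge4$. So the projection contains at least $c\varepsilon^{2-n}$ points that are $\varepsilon$-separated.

Let $u_p$ be the bang–bang control with switching function $\langle p,\gamma\rangle$. Let $z(p)$ be the terminal state of the linear system under $u_p+\langle p,\gamma\rangle$. The rule (5) is monotone, so
$$\langle z(p)-z(p'),p-p'\rangle\ge\int_0^1\langle p-p',\gamma\rangle^2dt\ge c|p-p'|^2.$$
The points $z(p)$ are therefore $c\varepsilon$-separated. They are also bounded independently of $M$. It suffices to show that $\mathcal E_\varepsilon$ contains a ball of radius $\eta=c'\varepsilon$ about each of them.

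Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$\tilde\gamma(t):=\gamma(t)-\chi\Big(\frac{t-s}\eta\Big)\langle p,\gamma(t)\rangle\frac p{|p|^2}.$$
The triple zero at $s$ gives $\|\tilde\gamma-\gamma\|_{C^2}\le C\eta$. For $y\in\mathbb R^n$, consider the system $\dot x=Ax+\Phi(t,1)(y+\tilde\gamma u)$.

Let $v:=\langle p,\tilde\gamma\rangle=(1-\chi)\langle p,\gamma\rangle$, which is not identically zero. Let $u_{\mathcal B}$ be the midpoint of the bounds for $|t-s|\le\eta$, and $u_p$ elsewhere. Then $u_{\mathcal B}+v$ is a stationary point of the convex functional $\Gamma-\langle p,E\rangle$. By (L), it solves (Pf) for an infeasible problem, and its gap vanishes on an interval.

Its terminal state is $z(p)+y+O(\eta)$, where the error does not depend on $y$. So every point within $\eta$ of $z(p)$ is obtained with some $|y|\le C\eta$. The perturbation then has size $C\eta$, which is at most $\varepsilon$ when $c'$ is small. $\Box$

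## 4 Tight Bounds and Critical Feasibility

We now drop the closeness to a linear system. Let $m=1$ and $n\ge4$, and let $f,g$ be $C^\infty$ on $\mathbb R\times\mathbb R^n$. The constraint is $|u|\le a$, and the horizon is any compact interval. Following [4], a control $u\in\mathcal A$ is *critically feasible at level $a$* if it solves
$$\text{(Pcf)}\qquad\min_{u\in\mathcal A}\|u\|_{L^\infty}$$
with optimal value $a$. A *singular arc* of such a control, or of a best approximation control, is an interval on which the control has modulus less than $a$ a.e.

### 4.1 Multipliers on a singular arc

**Lemma 5.** *Let $I$ be a singular arc of a critically feasible control, or of a best approximation control for an infeasible problem. Then $\langle\lambda,g\rangle=0$ on $I$ for some nonzero adjoint variable.*

Proof. Consider (Pf) first. If $E'(u_{\mathcal A})$ is not onto, choose $\lambda(1)\neq0$ orthogonal to its range. Otherwise $v=-\langle\lambda,g\rangle$ with $\lambda\ne0$, and $v=0$ on $I$.

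For (Pcf), suppose there is no such $\lambda$. By (2), for some $\delta>0$ there are bounded variations $w_1,\dots,w_n$, supported in $\{|u|\le a-\delta\}$, whose images under $E'(u)$ form a basis. The implicit function theorem gives $y(\theta)\to0$ with $(1-\theta)u+\sum_ky_k(\theta)w_k\in\mathcal A$. For small $\theta>0$, this control has norm less than $a$, a contradiction. $\Box$

### 4.2 The longest singular arc

Put $X_0:=g$ and $X_{k+1}:=[F,X_k]$. Let $\mathcal O\subset\mathbb R\times\mathbb R^n$ be nonempty, bounded and open. Assume that $X_0,\dots,X_{n-1}$ are independent on $\overline{\mathcal O}$. Define
$$\kappa(t,x):=\left|\frac{\det(X_0,\dots,X_{n-2},[g,X_1])}{\det(X_0,\dots,X_{n-2},X_{n-1})}\right|,\qquad \bar\kappa:=\max_{\overline{\mathcal O}}\kappa .$$
Thus $\kappa$ is the modulus of the coefficient of $X_{n-1}$ in $[g,X_1]$. It vanishes for linear systems.

Let $\ell(a)$ be the supremum of the lengths of singular arcs of best approximation controls along which $(t,x(t))\in\mathcal O$. The supremum runs over all horizons and all infeasible end states, and is zero if there are no such arcs. Define $\ell_c(a)$ in the same way for controls that are critically feasible at level $a$.

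**Theorem 3 (Length of Singular Arcs).** *Under these assumptions, with $d:=n-3$,*
$$\lim_{a\to0}\frac{\ell(a)}{a^{1/d}}=\lim_{a\to0}\frac{\ell_c(a)}{a^{1/d}}=4\Big(\frac{d!\,\bar\kappa}{2}\Big)^{1/d}.$$

Proof. Write $\tau:=a^{1/d}$. We use Chebyshev's theorem: on an interval of length $L$, the least uniform norm of a monic polynomial of degree $d$ is $2(L/4)^d$.

*Upper bound.* Let $L>0$. Suppose that, for a sequence $a\to0$, there are singular arcs $I=[t_0,t_0+L\tau]$ in $\mathcal O$. Take $\lambda$ from Lemma 5, and put $h_k:=\langle\lambda,X_k\rangle$ for $k\le n-1$. Normalize so that $\max_k\|h_k\|_{L^\infty(I)}=1$. By (3), $h_0=h_1=0$ on $I$, and
$$h_2=-u\langle\lambda,[g,X_1]\rangle,\qquad \dot h_k=h_{k+1}+O(a)\quad(2\le k\le n-2),\qquad \dot h_{n-1}=O(1). \tag{15}$$
Repeated integration gives $h_2=Q+O(a\tau)$ on $I$, where
$$Q(t):=\sum_{k=0}^dh_{2+k}(t_0)\frac{(t-t_0)^k}{k!}.$$
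Since $h_2=O(a)$, equivalence of norms on polynomials yields $h_{2+k}(t_0)=O(\tau^{d-k})$. Hence, uniformly on $I$, $h_k\to0$ for $k<n-1$ and $|h_{n-1}|\to1$.

The first equation in (15) now gives $|Q|\le(\bar\kappa+o(1))a$ on $I$. By Chebyshev's theorem, $2(L/4)^d\le d!\,\bar\kappa$. This proves the upper bound, and settles the case $\bar\kappa=0$.

*Lower bound.* Take $(t^*,x^*)\in\mathcal O$ with $\beta:=\kappa(t^*,x^*)>0$, and let $0<L<4(d!\,\beta/2)^{1/d}$. It suffices to construct singular arcs of length $(L-o(1))\tau$ near this point.

*Step 1: rescaling.* Time-dependent changes of state coordinates preserve the brackets and $\kappa$. Near $(t^*,x^*)$, straighten $g$ to $e_1$ and move the uncontrolled trajectory through that point to the origin. Then use the vectors $(-1)^kX_k(t,0)$ as coordinate basis. In these coordinates
$$g=e_1,\qquad f(t,0)=0,\qquad f_x(t,0)e_k=e_{k+1}\ \ (k<n),\qquad |\partial_{x_1}^2f_n(t^*,0)|=\beta.$$
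Replacing $(x,u)$ by $(-x,-u)$ if necessary, we may assume that the last derivative is positive.

Set $t=t^*+\tau s$, $u=aw$ and $x_k=a\tau^k\xi_k$. In the equation for $\xi_j$, the last column of $f_x(t,0)$ acquires the factor $\tau^{n+1-j}$. A term $x_kx_l$ of the Taylor remainder acquires the factor $\tau^{n-2-j+k+l}$. This exponent is positive unless $j=n$ and $k=l=1$, when it is zero.

So the rescaled system is $\xi'=f^\tau(s,\xi)+e_1w$. As $\tau\to0$, it converges in $C^2$ on compact sets to
$$\xi_1'=w,\qquad \xi_k'=\xi_{k-1}\ \ (2\le k<n),\qquad \xi_n'=\xi_{n-1}+\tfrac\beta2\,\xi_1^2. \tag{16}$$
Quadratic models of this type are familiar from obstructions to local controllability; see [2]. We work on $[0,L]$ with $\xi(0)=0$ and the box $|w|\le1$.

For $p\in\mathbb R^n$ with $p_n=1$, system (16) gives
$$\langle p,\xi(L)\rangle=p_1\xi_1(L)+\int_0^L\big(P\xi_1+\tfrac\beta2\xi_1^2\big)ds,\qquad P(s):=\sum_{k=2}^np_k\frac{(L-s)^{k-2}}{(k-2)!}. \tag{17}$$
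Here $P$ can be any polynomial with leading term $(-s)^{n-2}/(n-2)!$. By Chebyshev's theorem and the choice of $L$, we can choose it so that $P(0)=0$ and $w^*:=-P'/\beta$ satisfies $\|w^*\|_\infty<1$. When $p_1=0$, expression (17) equals $\frac\beta2\|\xi_1+P/\beta\|_{L^2}^2$ plus a constant. It is thus minimized by $w^*$.

*Step 2: a global minimizer.* Take $p_1:=-\tau$, and let $J^\tau(w):=\langle p,\xi(L)\rangle$ for the rescaled system. The set $\mathcal W:=\{\Gamma\le1\}$ is weakly compact. For small $\tau$, Gronwall's inequality shows that its trajectories exist and remain in a fixed compact set. It also shows that $J^\tau$ converges uniformly on $\mathcal W$ to (17) with $p_1=0$.

Let $w^\tau$ minimize $\Gamma+J^\tau$ on $\mathcal W$. Comparison with $w^*$ gives $\Gamma(w^\tau)\to0$ and $\xi_1\to-P/\beta$ in $L^2$. By equicontinuity the latter convergence is uniform. The whole state therefore converges uniformly, and so does the adjoint variable with $\lambda(L)=p$.

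Put $h:=-\lambda_1$. As $w^\tau$ is interior to $\mathcal W$, stationarity gives $w^\tau-P_{\mathcal B}w^\tau=h$. Since $h(L)=\tau>0$, the gap is nonzero. By (L), $w^\tau$ solves (Pf) for an infeasible problem. This remains true in the original variables, because every competitor with a smaller gap rescales into $\mathcal W$.

*Step 3: the singular arc.* By (3), $h''=\mathsf A+\mathsf Bw^\tau$. The convergence above gives, uniformly on $[0,L]$,
$$h\to0,\qquad \mathsf A\to P'=-\beta w^*,\qquad \mathsf B\to\beta.$$
We have $w^\tau\ge1$ where $h>0$ and $w^\tau\le-1$ where $h<0$. Hence $|h|''\ge c>0$ on each component of $\{h\ne0\}$, with $c$ independent of small $\tau$.

By convexity, no such component has zeros of $h$ at both ends, so each reaches $0$ or $L$. Its length is at most $(8\|h\|_\infty/c)^{1/2}$, which tends to zero. Thus $h=0$ on an interval of length $L-o(1)$. On it, $|w^\tau|=|\mathsf A/\mathsf B|<1$ a.e. This is the required arc for (Pf).

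For (Pcf), minimize $J^\tau$ over $\mathcal B$ instead. Every minimizer equals $\operatorname{sgn}h$ where $h\ne0$. The convergence in Step 2 and the argument in Step 3 are unchanged. Any control in $\mathcal B$ with the same terminal state is also a minimizer, and so equals $1$ near $s=L$. No smaller bound is therefore feasible, and the control is critically feasible at level $a$. $\Box$

## 5 Examples

**Proposition 1 (Sharpness of Theorem 1).** *Let $n\ge3$ and $\alpha\in[0,1]$, with $n-2-\alpha>0$. There are a time-invariant system satisfying (R) with $i=1$ and $q=n-1$, and constants $M,c>0$, with the following property.*

*For every small $\varepsilon>0$, some infeasible problem as in Theorem 1 has a unique solution of (Pf), and its component $u_{\mathcal B,1}$ lies strictly between the bounds on an interval of length at least $c\varepsilon^{1/(n-2-\alpha)}$. The perturbations are multiples of one fixed $C^\infty$ perturbation. For $\alpha=1$, one input and constant bounds suffice.*

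The two subsections below prove this. In both, $x_0=0$ and $\sigma:=(-1)^n$. The controls we construct are bounded uniformly in $\varepsilon$. Hence every competitor with no larger gap keeps $x_1$ in a fixed interval. We may cut off the polynomial perturbations outside that interval, which gives $C\varepsilon$-perturbations without changing the solutions of (Pf).

### 5.1 A chain of integrators with constant bounds

Let $\alpha=1$, $n\ge4$ and $d=n-3$. Take (16) on $[0,1]$ with $\beta=\varepsilon$, state $x$, and control $|u|\le1$. In (17), choose $P=\sigma t^{d+1}/(d+1)!$.

The functional $\Gamma+\langle p,E\rangle$ is strictly convex. Its stationarity conditions are $\dot v=P+\varepsilon x_1$ and $v(1)=-p_1$.

Let $t_1:=(d!\,\varepsilon)^{1/d}$. On $[0,t_1)$, set $v=0$ and $u=-\sigma t^d/(d!\,\varepsilon)$, so that $|u|<1$. On $[t_1,1]$, set $u=\sigma+v$, where
$$\ddot v=\sigma t^d/d!+\varepsilon(\sigma+v),\qquad v(t_1)=\dot v(t_1)=0.$$
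Then $\sigma v>0$ for $t>t_1$, so $v=u-P_{\mathcal B}u$ throughout. With $p_1:=-v(1)$, the control $u$ is stationary and hence the unique minimizer. Observation (L) proves the case $\alpha=1$.

### 5.2 Two inputs and a Hölder bound

Let $\alpha<1$, $k:=n-2$ and $t_1:=\varepsilon^{1/(k-\alpha)}$. Consider
$$\dot x_1=u_1,\qquad \dot x_j=x_{j-1}\ \ (2\le j<n),\qquad \dot x_n=x_{n-1}-u_2+\varepsilon\big(\tfrac12x_1^2+x_1u_2\big),$$
with $|u_1|\le1$ and
$$-1\le u_2\le\overline a_2(t):=1-\sigma\,\frac{\min(t,t_1)^k}{k!\,\varepsilon}.$$
The function $\overline a_2$ takes values in $[0,2]$ and has $\alpha$-Hölder constant at most one.

Formula (17) holds with $L=1$, $\beta=\varepsilon$ and the additional integrand $(\varepsilon x_1-1)u_2$. Choose $P=\sigma t^k/k!-2\varepsilon$. Stationarity of $\Gamma+\langle p,E\rangle$ means
$$v_2=1-\varepsilon x_1,\qquad \dot v_1=P+\varepsilon(x_1+u_2),\qquad v_1(1)=-p_1.$$

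Put $u_2:=\overline a_2+1-\varepsilon x_1$. On $[0,t_1]$, let $u_1=x_1=v_1=0$. Afterwards let $u_1=\sigma+v_1$, where
$$\dot x_1=\sigma+v_1,\qquad \dot v_1=\sigma(t^k-t_1^k)/k!+\varepsilon(1-\varepsilon)x_1.$$
Then $\sigma v_1>0$ for $t>t_1$, and $v_2\in[\frac12,2]$ for small $\varepsilon$. With $p_1:=-v_1(1)$, this control is stationary.

It remains to verify global optimality. The function $y\mapsto\frac12\operatorname{dist}(y,[-1,\overline a_2(t)])^2$ is convex. Its second derivative equals one whenever $|y-u_2(t)|<\frac12$ or $|y-u_2(t)|>5$. So it exceeds its tangent line at $u_2(t)$ by at least $c_0(y-u_2(t))^2$, for an absolute constant $c_0>0$.

Any change $\delta u$ of the control therefore increases $\Gamma+\langle p,E\rangle$ by at least
$$\int_0^1\Big(c_0\,\delta u_2^2+\varepsilon\,\delta x_1\,\delta u_2+\tfrac\varepsilon2\,\delta x_1^2\Big)dt.$$
This is positive for $\delta u\ne0$ when $\varepsilon<2c_0$. Observation (L) completes the proof of Proposition 1. $\Box$

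## 6 Conclusion

We have extended the bang–bang theorem of [4] to control-affine systems that are $C^2$-close to a linear system satisfying (R), with a sharp bound on the exceptional times. For one input under (T), we also found the exact order of the volume of the exceptional terminal states. For smooth single-input systems with $n\ge4$ and the bracket rank condition, we identified the coefficient of $a^{1/(n-3)}$ in the length of the longest singular arc.

The lower bound in Theorem 2 concerns all perturbations together, so the exceptional set of one fixed perturbation may be smaller. Its exact order is open. So are the order of $\ell(a)$ for general systems with $\bar\kappa=0$, and the extension of these results to state constraints.
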